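\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\tSig}{\widetilde{\bm{\Sigma}}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\ind}{\mathbf{1}_{\mathcal{E}}}

\title{A Short Proof of the Operator Norm Error Rate\\ of the Parameter-Free Two-Bit Covariance Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Ng constructed a covariance estimator that uses two bits per entry, needs no tuning, and attains the effective-rank error rate of the sample covariance up to logarithmic factors. Their proof combines the matrix deviation inequality, the matrix Bernstein inequality and the Fourier theory of dithering. We give a short proof whose only concentration tools are the scalar inequalities of Hoeffding and Bernstein. We bound a moment of the error in one fixed direction and then, following an argument of Bahmani for i.i.d.\ sums, let the direction be Gaussian. This last step requires no independence, so it handles the whole error at once, although the dithering scales depend on all the samples. The proof recovers the theorem in full, removes its sample size condition, and saves a logarithmic factor in its second term.
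\end{abstract}

\section{Introduction}

Let $\bm{X}_1,\dots,\bm{X}_n$ be independent copies of a zero-mean random vector $\bm{X}\in\R^d$. We consider estimating $\Sig=\E(\bm{X}\bm{X}^\top)\neq 0$ when each entry $X_{ij}$ of each sample is compressed to two bits. The benchmark is the sample covariance of the uncompressed data. For sub-Gaussian data, its operator norm error is governed by the \emph{effective rank} $r(\Sig)=\tr(\Sig)/\|\Sig\|_{op}\ge1$ \cite{KL}. Write $\|w\|_{L^p}=(\E|w|^p)^{1/p}$ and $\|w\|_{\psi_2}=\inf\{t>0:\E\exp(w^2/t^2)\le2\}$.

\begin{definition}
We call $\bm{X}$ $K$-sub-Gaussian if $\|\langle\bm{X},\bm{v}\rangle\|_{\psi_2}\le K\|\langle\bm{X},\bm{v}\rangle\|_{L^2}$ for every $\bm{v}\in\R^d$.
\end{definition}

This paper gives a simpler proof of the main theorem of Chen and Ng \cite{CN}, according to which two bits per entry nearly match the benchmark for such vectors.

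\subsection{Related Works}

Dirksen, Maly and Rauhut \cite{DMR} proved non-asymptotic bounds for a 2-bit estimator based on uniformly dithered signs. It uses a single dithering scale, which has to be tuned. Dirksen and Maly \cite{DM} compute the scales from past samples and analyze the resulting estimators by matrix martingale inequalities. The triangular dither, a classical device in quantization \cite{GS}, was applied to covariance estimation by Chen, Ng and Wang \cite{CNW}.

The estimator of Chen and Ng \cite{CN} uses a triangular dither with one scale per coordinate. For $\lambda>0$, let $\mathcal{Q}_\lambda$ take the values $-\frac{3\lambda}{2},-\frac{\lambda}{2},\frac{\lambda}{2},\frac{3\lambda}{2}$ on $(-\infty,-\lambda)$, $[-\lambda,0)$, $[0,\lambda)$, $[\lambda,\infty)$, respectively, and let $\mathcal{Q}_0\equiv0$. Let the dithers $\tau_{ij}$ be i.i.d.\ and independent of the samples, each a sum of two independent uniform variables on $[-\frac12,\frac12]$. Their density is $1-|t|$ on $[-1,1]$. Set
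\begin{equation}\label{quantize}
\lambda_j=\max_{1\le i\le n}|X_{ij}|,\qquad \dot{X}_{ij}=\mathcal{Q}_{\lambda_j}(X_{ij}+\lambda_j\tau_{ij}).
\end{equation}
With $\dot{\bm{X}}_i=(\dot X_{i1},\dots,\dot X_{id})^\top$ and $\Lam=\diag(\lambda_1,\dots,\lambda_d)$, the estimator is
\begin{equation}\label{estimator}
\tSig=\frac1n\sum_{i=1}^n\dot{\bm{X}}_i\dot{\bm{X}}_i^\top-\frac14\Lam^2 .
\end{equation}

\begin{theorem}[{\cite[Thm.~5]{CN}}]\label{thm:CN}
Let $\bm{X}$ be zero-mean and $K$-sub-Gaussian, and let $n\gtrsim K^2\log(K)\log(nd)$. With probability at least $1-10(nd)^{-10}-10e^{-10r(\Sig)}$,
\begin{equation}\label{CNbound}
\|\tSig-\Sig\|_{op}\lesssim K^2\|\Sig\|_{op}\left(\sqrt{\frac{r(\Sig)\log^2(nd)}{n}}+\frac{r(\Sig)\log^2(nd)}{n}\right).
\end{equation}
If also $n\gtrsim r(\Sig)\log^2(nd)$, the right-hand side is $\lesssim K^2\sqrt{\tr(\Sig)\|\Sig\|_{op}\log^2(nd)/n}$.
\end{theorem}

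We know of no proof of Theorem \ref{thm:CN} other than the original one. The effective-rank bound in \cite[Thm.~7]{DM} concerns a different estimator and has more logarithmic factors.

For unquantized samples, on the other hand, the proofs have become much simpler. Koltchinskii and Lounici \cite{KL} used generic chaining, and Zhivotovskiy \cite{Zh} replaced it by a PAC-Bayesian argument. Bahmani \cite[Thm.~3]{Ba} then treated sums of i.i.d.\ positive semi-definite matrices by evaluating the quadratic form at a Gaussian vector and taking a high moment. His is the closest earlier argument to ours. Dartois and McKenna \cite{DMc} use a similar moment method for random tensors.

\subsection{Two Costly Steps in the Proof of \cite{CN}}

The summands in \eqref{estimator} are dependent, since each involves $\Lam$. Chen and Ng split $\tSig-\Sig$ into three matrices and bound their operator norms separately.

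\paragraph{Quadratic Terms.} Two of the matrices are the centered sample covariances of the data and of the quantization noise. They are controlled by a version of the bound of \cite{KL} for non-identically distributed vectors. This version is derived from the matrix deviation inequality \cite{JLPY}, which rests on the majorizing measure theorem.

\paragraph{Cross Term.} The third matrix couples the data with the noise and is controlled by the matrix Bernstein inequality \cite{Tr}. This requires two matrix variances and a uniform bound on the summands. All three are random, so a further round of concentration estimates follows, and the condition on $n$ enters there. Quoting \cite{Zh} or \cite{Ba} for the sample covariance would leave this step as it is.

\subsection{Our Contributions}

We replace both steps by a scalar computation. Our observation is that Bahmani's argument applies to any random symmetric matrix whose quadratic form is dominated in $L^p$ by a deterministic one. On the event that no $\lambda_j$ is unusually large, the \emph{entire} error $\tSig-\Sig$ is such a matrix. The dependence on $\Lam$ and the cross term therefore need attention only in one fixed direction, where the cross term is a weighted sum of conditionally independent variables.

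From \cite{CN} we keep the union bound for the scales, the conditioning on the samples, and the three-term expansion, now applied to real numbers. We prove the passage to the operator norm (Lemma \ref{lem:gauss}) and the properties of the quantizer (Lemma \ref{lem:dither}) in a few lines each. No covariance estimation bound, matrix concentration inequality, chaining or covering argument is used. The resulting Theorem \ref{thm:main} is slightly stronger than Theorem \ref{thm:CN}.

\paragraph{Notations.} The letters $C,c$ stand for positive absolute constants, not necessarily the same at each occurrence, and $a\lesssim b$ means $a\le Cb$. We write $\E_\tau$ for the expectation over the dithers with the samples held fixed, and $\ind$ for the indicator of an event $\mathcal{E}$.

\paragraph{Overview.} Section \ref{sec:noise} computes the mean and variance of the quantization noise. Section \ref{sec:result} states the main theorem and deduces Theorem \ref{thm:CN}. Section \ref{sec:proof} contains the proof, and Section \ref{sec:remarks} adds two remarks.

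\section{The Noise of the 2-Bit Quantizer}\label{sec:noise}

The following facts are classical \cite{GS} and are obtained in \cite{CN} through characteristic functions. For a given input the quantizer has at most three possible outputs, so we can compute directly.

\begin{lem}\label{lem:dither}
Let $|a|\le\lambda$, let $\tau$ have density $1-|t|$ on $[-1,1]$, and put $\xi=\mathcal{Q}_\lambda(a+\lambda\tau)-a$. Then $\E\xi=0$, $\E\xi^2=\lambda^2/4$, and $|\xi|\le3\lambda/2$ almost surely.
\end{lem}

\begin{proof}
The case $\lambda=0$ is trivial. Otherwise, by scaling and symmetry, assume $\lambda=1$ and $0\le a\le1$. Then $q=\mathcal{Q}_1(a+\tau)-\frac12$ lies in $\{-1,0,1\}$, and
\[
\Prob(q=1)=\Prob(\tau\ge1-a)=\frac{a^2}{2},\qquad \Prob(q=-1)=\Prob(\tau<-a)=\frac{(1-a)^2}{2}.
\]
Hence $\E q=a-\frac12$ and $\E q^2=(a-\frac12)^2+\frac14$. Since $\xi=q-(a-\frac12)$, all three claims follow.
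\end{proof}

\section{An Error Bound for All Sample Sizes}\label{sec:result}

\begin{theorem}\label{thm:main}
Let $\bm{X}_1,\dots,\bm{X}_n$ be independent copies of a zero-mean $K$-sub-Gaussian vector in $\R^d$. For all $n\ge1$, $L\ge1$ and $p\ge r(\Sig)$, with probability at least $1-2nd\,e^{-L}-e^{-p}$, the estimator \eqref{estimator} satisfies
\begin{equation}\label{mainbound}
\|\tSig-\Sig\|_{op}\le CK^2L\|\Sig\|_{op}\left(\sqrt{\frac pn}+\frac pn\right).
\end{equation}
\end{theorem}

\begin{proof}[Deduction of Theorem \ref{thm:CN}]
We may assume $nd\ge2$, as the probability statement is void otherwise. Take $L=11\log(nd)$ and $p=10r(\Sig)$. With probability at least $1-2(nd)^{-10}-e^{-10r(\Sig)}$,
\[
\|\tSig-\Sig\|_{op}\lesssim K^2\|\Sig\|_{op}\left(\sqrt{\frac{r(\Sig)\log^2(nd)}{n}}+\frac{r(\Sig)\log(nd)}{n}\right).
\]
This implies \eqref{CNbound}, with no condition on $n$. When $n\gtrsim r(\Sig)\log^2(nd)$, the first term of \eqref{CNbound} dominates, which gives the last assertion.
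\end{proof}

\section{The Proof of Main Theorem}\label{sec:proof}

We first record the scalar inequalities of Hoeffding and Bernstein in moment form.

\begin{lem}\label{lem:scalar}
Let $w_1,\dots,w_m$ be independent zero-mean real random variables with $\sum_k\|w_k\|_{\psi_2}^2\le\sigma^2$ and $\max_k\|w_k\|_{\psi_2}\le\rho$. For every $p\ge1$,
\begin{align}
\Big\|\sum_k w_k\Big\|_{\psi_2}&\lesssim\sigma, & \Big\|\sum_k w_k\Big\|_{L^p}&\lesssim\sigma\sqrt p,\label{hoeffding}\\
\Big\|\sum_k (w_k^2-\E w_k^2)\Big\|_{L^p}&\lesssim\sigma\rho\sqrt p+\rho^2p, & \Big\|\sum_k w_k^2\Big\|_{L^p}&\lesssim\sigma^2+\rho^2p.\label{bernstein}
\end{align}
\end{lem}

Here \eqref{hoeffding} is \cite[Props.~2.6.1 and 2.5.2]{Ve}. The variable $w_k^2-\E w_k^2$ has sub-exponential norm at most $C\|w_k\|_{\psi_2}^2$, so Bernstein's inequality \cite[Thm.~2.8.1]{Ve} gives $|\sum_k(w_k^2-\E w_k^2)|\le C(\sigma\rho\sqrt t+\rho^2t)$ with probability at least $1-2e^{-t}$, for each $t>0$. Integrating this tail yields the first bound in \eqref{bernstein}. The second follows because $\sum_k\E w_k^2\le\sigma^2$.

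The next lemma passes from fixed directions to the operator norm. It isolates the argument in Bahmani's proof of \cite[Thm.~3]{Ba}, including the resampling of one Gaussian coordinate, for which he credits Chatterjee \cite{Ch}. We use the triangle inequality in $L^p$ where he estimates a probability. Bounds of the type \eqref{lower} are also known from the theory of Gaussian chaos; see \cite{La} and \cite[Lem.~2.2]{DMc}.

\begin{lem}\label{lem:gauss}
Let $p\ge1$, let $\bm{M}$ be a random symmetric $d\times d$ matrix, and let $\bm{A}$ be deterministic and positive semi-definite. If $\|\bm{v}^\top\bm{M}\bm{v}\|_{L^p}\le\bm{v}^\top\bm{A}\bm{v}$ for every fixed $\bm{v}\in\R^d$, then
\[
\big(\E\|\bm{M}\|_{op}^p\big)^{1/p}\lesssim\|\bm{A}\|_{op}+\frac{\tr(\bm{A})}{p}.
\]
\end{lem}

\begin{proof}
Let $g_0,g_1,\dots,g_d$ be i.i.d.\ standard Gaussian variables independent of $\bm{M}$, and let $\bm{g}=(g_1,\dots,g_d)^\top$. Fix $\bm{M}$ and list its eigenvalues $\mu_j$ so that $|\mu_1|=\|\bm{M}\|_{op}$. By rotation invariance, both
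\[
\mu_1g_1^2+\sum_{j\ge2}\mu_jg_j^2\qquad\text{and}\qquad\mu_1g_0^2+\sum_{j\ge2}\mu_jg_j^2
\]
are distributed as $\bm{g}^\top\bm{M}\bm{g}$, and their difference $\mu_1(g_1-g_0)(g_1+g_0)$ is distributed as $2\mu_1g_0g_1$. The triangle inequality and the standard estimate $\|g_1\|_{L^p}^2\ge cp$ give
\begin{equation}\label{lower}
\big(\E_{\bm{g}}|\bm{g}^\top\bm{M}\bm{g}|^p\big)^{1/p}\ge|\mu_1|\,\|g_1\|_{L^p}^2\ge cp\,\|\bm{M}\|_{op}.
\end{equation}
Take $p$-th powers and average over $\bm{M}$. By Fubini's theorem and the hypothesis,
\[
(cp)^p\,\E\|\bm{M}\|_{op}^p\le\E_{\bm{g}}\E_{\bm{M}}|\bm{g}^\top\bm{M}\bm{g}|^p\le\E(\bm{g}^\top\bm{A}\bm{g})^p\le C^p\big(\tr(\bm{A})+p\|\bm{A}\|_{op}\big)^p.
\]
The last step is \eqref{bernstein} for $w_j=\sqrt{\alpha_j}\,g_j$, where the $\alpha_j$ are the eigenvalues of $\bm{A}$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{thm:main}]
Let $\bm{D}=\diag(\Sigma_{11},\dots,\Sigma_{dd})$ and $\bm{A}=K^2L(\Sig+\bm{D})$. We verify the hypothesis of Lemma \ref{lem:gauss} with a multiple of $\bm{A}$.

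\subsubsection*{Step 1: Bounding the Dithering Scales}

Since $\|X_{ij}\|_{\psi_2}^2\le K^2\Sigma_{jj}$, Markov's inequality gives $\Prob(X_{ij}^2>K^2L\Sigma_{jj})\le2e^{-L}$. Hence the event
\[
\mathcal{E}=\big\{\lambda_j^2\le K^2L\Sigma_{jj}\text{ for all }j\big\},
\]
which depends only on the samples, has probability at least $1-2nd\,e^{-L}$. Put $\bm{M}=\ind\,(\tSig-\Sig)$.

\subsubsection*{Step 2: Bounding the Error in One Direction}

Fix $\bm{v}\in\R^d$ and set
\[
s=(\bm{v}^\top\bm{A}\bm{v})^{1/2},\qquad x_i=\langle\bm{X}_i,\bm{v}\rangle,\qquad z_i=\langle\dot{\bm{X}}_i-\bm{X}_i,\bm{v}\rangle .
\]
The $x_i$ are independent and zero-mean, with $\|x_i\|_{\psi_2}\le s$. Given the samples, the $nd$ variables $\dot X_{ij}-X_{ij}$ are independent, and Lemma \ref{lem:dither} applies to each because $|X_{ij}|\le\lambda_j$. Thus, given the samples, the $z_i$ are independent and zero-mean, $\E_\tau z_i^2=\frac14\|\Lam\bm{v}\|_2^2$, and by \eqref{hoeffding} their conditional $\psi_2$ norms are at most $C\|\Lam\bm{v}\|_2$. On $\mathcal{E}$ this is at most $Cs$. Expanding $(x_i+z_i)^2$, we obtain
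\[
n\,\bm{v}^\top(\tSig-\Sig)\bm{v}=\underbrace{\sum_{i=1}^n(x_i^2-\E x_i^2)}_{S_1}+\underbrace{\sum_{i=1}^n(z_i^2-\E_\tau z_i^2)}_{S_2}+2\underbrace{\sum_{i=1}^nx_iz_i}_{S_3}.
\]
Applying \eqref{bernstein} to the $x_i$, and conditionally to the $z_i$, gives
\[
\|S_1\|_{L^p}+\|\ind S_2\|_{L^p}\lesssim s^2(\sqrt{np}+p).
\]
On $\mathcal{E}$, a conditional application of \eqref{hoeffding} gives $(\E_\tau|S_3|^p)^{1/p}\lesssim s\sqrt p\,(\sum_ix_i^2)^{1/2}$. Now take the $L^p$ norm over the samples, bounding $\ind$ by $1$ on the right. By Jensen's inequality and \eqref{bernstein},
\[
\|\ind S_3\|_{L^p}\lesssim s\sqrt p\,\Big\|\sum_{i=1}^nx_i^2\Big\|_{L^p}^{1/2}\lesssim s^2\sqrt{p(n+p)}\le s^2(\sqrt{np}+p).
\]
Adding these bounds and dividing by $n$, we arrive at
\begin{equation}\label{direction}
\|\bm{v}^\top\bm{M}\bm{v}\|_{L^p}\le C\delta\,\bm{v}^\top\bm{A}\bm{v},\qquad\text{where }\delta=\sqrt{\frac pn}+\frac pn .
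\end{equation}

\subsubsection*{Step 3: Passing to the Operator Norm}

We have $\|\bm{D}\|_{op}\le\|\Sig\|_{op}$ and $\tr(\bm{D})=\tr(\Sig)\le p\|\Sig\|_{op}$. Lemma \ref{lem:gauss} and \eqref{direction} therefore yield
\[
\big(\E\|\bm{M}\|_{op}^p\big)^{1/p}\lesssim\delta\Big(\|\bm{A}\|_{op}+\frac{\tr(\bm{A})}{p}\Big)\le4\delta K^2L\|\Sig\|_{op}.
\]
By Markov's inequality, $\|\bm{M}\|_{op}$ exceeds $e$ times the left-hand side with probability at most $e^{-p}$. Since $\bm{M}=\tSig-\Sig$ on $\mathcal{E}$, this proves \eqref{mainbound}.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

The error rate of the 2-bit estimator follows from the one-dimensional estimate \eqref{direction} and a single Gaussian average. We end with two comments that are not needed for the proof.

\paragraph{Other Dithering Scales:} Suppose that the $\lambda_j$ in \eqref{quantize} are replaced by arbitrary nonnegative functions of the samples. Steps 2 and 3 apply unchanged to the event
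\[
\mathcal{E}=\Big\{\max_{i}|X_{ij}|\le\lambda_j\le K\sqrt{L\Sigma_{jj}}\text{ for all }j\Big\}.
\]
Hence \eqref{mainbound} holds with probability at least $\Prob(\mathcal{E})-e^{-p}$.

\paragraph{Failure Probability:} Chen and Ng \cite[Sec.~5]{CN} suggest improving the probability in Theorem \ref{thm:CN} toward that of the sample covariance. There is a limit to this: \eqref{CNbound} cannot hold with failure probability $Ce^{-cr(\Sig)}$.

To see why, take $\bm{X}\sim\mathcal{N}(0,\bm{I}_d)$ and $n=d$. Then $r(\Sig)=d$ and the right-hand side of \eqref{CNbound} is $O(\log^2d)$. The $(1,2)$ entry of $\tSig-\Sig$ is $T=\frac1n\sum_i\dot X_{i1}\dot X_{i2}$. Negating one pair $(X_{i1},\tau_{i1})$ preserves the joint law and the scales, and almost surely negates only the $i$-th summand. Given the scales and the magnitudes of the summands, $T$ is therefore a Rademacher sum with coefficients at least $\lambda_1\lambda_2/(4n)$. By the Paley--Zygmund inequality, $|T|\ge\lambda_1\lambda_2/(8\sqrt n)$ with conditional probability at least $3/16$. Moreover, $\lambda_1\lambda_2\ge|X_{11}X_{12}|\ge d^{2/3}$ with probability at least $\exp(-Cd^{2/3})$. Consequently,
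\[
\Prob\Big(\|\tSig-\Sig\|_{op}\ge\frac{d^{1/6}}{8}\Big)\ge\frac3{16}\exp(-Cd^{2/3}),
\]
which exceeds any fixed multiple of $e^{-cd}$ once $d$ is large.

\end{document}
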